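# The Statistical Price of Feedback in Dynamic Model Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic pruning with feedback (DPF) evaluates stochastic gradients at a $k$-sparse model and accumulates them in a dense model in $\mathbb R^d$. Its convergence bound contains a trajectory-dependent term, which leaves the rate open even when the minimizer is itself sparse. We study minimizers with $s<k$ nonzero entries, under additive Gaussian gradient noise.

We prove a lower bound for every smooth loss with an invertible Hessian at the minimizer and every nonzero deterministic learning-rate sequence, with or without momentum. For the isotropic quadratic with unit curvature and unit noise, it says that $T$ times the mean squared error has upper limit at least $C_\star(d-s)^2/(k-s)$. The constant $C_\star=0.427\ldots$ comes from Dawson's integral, and we show that it is sharp as $k/d\to0$. On the same problem, dense SGD achieves $d$ and one-shot pruning achieves $O(k\log(2d/k))$. With the learning rate of the original analysis, the error on this problem is $\Theta(T^{-8(k-s)/(d-s)})$ whenever $8(k-s)<d-s$.

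## 1 Introduction

A sparse model can be obtained by pruning once after training, or by revising a mask throughout training. DPF (Lin et al., 2020) takes the second route and keeps updating the pruned weights so that they can return. For an $L$-smooth, $\mu$-strongly convex loss and gradients with second moment at most $G^2$, its authors show that a randomly selected pruned iterate $\tilde u$ satisfies

$$
\mathbb E f(\tilde u)-f(w^\star)=O\Big(\frac{G^2}{\mu T}+L\,\mathbb E\|w_t-\tilde w_t\|^2\Big). \tag{1}
$$

Here $w_t$ is the dense model and $\tilde w_t$ is its pruned version. They explain the second term by the possibility that $w^\star$ is dense. They interpret the first term as a modest advantage over one-shot pruning.

We ask how far (1) can be improved when $w^\star$ has $s<k$ nonzero entries, so that the sparsity constraint causes no approximation error. One might hope to drop the second term, or even to replace the noise of all $d$ coordinates by that of roughly $k$. Neither is possible. Noise accumulates in all $d-s$ irrelevant weights, and a weight is pulled back only while it occupies one of the $k-s$ spare places in the mask. We determine the cost of this bottleneck.

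**Contributions.** All results assume $s<k$ and additive Gaussian noise.

- We give a lower bound for all smooth losses with an invertible Hessian at $w^\star$. It covers all nonzero deterministic learning-rate sequences, momentum and delayed mask updates (Theorem 4.1).
- For the isotropic quadratic, we find the limit law of DPF and show that the lower bound is sharp, including its constant, as $k/d\to0$ (Theorem 4.3 and Corollary 4.4).
- For the same loss, we find the exact exponent under the original learning rate at high sparsity (Theorem 4.3). We also give a finite-time lower bound for dense initializations, which allows tuning to the horizon (Theorem 4.5).

| Scheme | Mean squared error for large $T$ |
|---|---|
| SGD, then one-shot pruning | $O(k\log(2d/k)/T)$ |
| SGD, no pruning | $d/T$ |
| DPF, best learning-rate sequence, as $k/d\to0$ | $(C_\star+o(1))\,d^2/((k-s)T)$ |
| DPF, learning rate $4/(t+2)$, if $8(k-s)<d-s$ | $\Theta(T^{-8(k-s)/(d-s)})$ |

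*Table 1: The loss $\frac12\|w-w^\star\|^2$ with $N(0,I)$ gradient noise. The first two rows are classical.*

## 2 Related work

**Pruning with feedback.** Mohtashami et al. (2022) analyze a general form of masked training, with guarantees that depend on gradient alignment along the trajectory. Shulgin and Richtárik (2023) study randomly compressed models on quadratics and point out that bounded-gradient assumptions hide the bias of such methods. Tai et al. (2022) view the update as dual averaging. Mohamed et al. (2024) prove support recovery for a straight-through method that refits on each support.

Mask instability is documented by Zhou et al. (2021), who add decay on the pruned weights, and by Hu et al. (2024), who give a two-dimensional oscillating example. Peste et al. (2021) analyze stochastic hard thresholding, which discards the pruned values. We know of no earlier lower bound on the stochastic rate of DPF that holds for all learning rates.

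**Stochastic approximation.** For SGD with steps $c/t$, asymptotic normality and the slowdown for small $c$ go back to Chung (1954). Averaging attains the optimal covariance (Polyak and Juditsky, 1992). Closest in spirit to our result, Duchi and Ruan (2021) show that dual averaging can miss the optimal covariance under convex constraints. In our setting the constraint is nonconvex and the limit is not Gaussian.

**Further connections.** Our test function is built by the smooth-fit principle of singular stochastic control (Beneš et al., 1980). The exchange of control effort for logarithmic precision resembles feedback coding (Schalkwijk and Kailath, 1966). The limiting process is a rank-based diffusion, a class whose Gibbs laws were studied by Pal and Pitman (2008). We also use the known fact that magnitude pruning is a subgradient of a convex function (see de Vazelhes et al., 2024).

## 3 Method

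Let $H_k$ keep the $k$ entries of largest magnitude, with ties broken by index. From a deterministic $w_0$, DPF iterates

$$
\tilde w_t=H_k(w_t),\qquad w_{t+1}=w_t-\gamma_t g_t,\qquad g_t=\nabla f(\tilde w_t)+\xi_t. \tag{DPF}
$$

The learning rates $\gamma_t\ge0$ are deterministic. The $\xi_t$ are independent $N(0,\Sigma)$ vectors with $\Sigma\succ0$.

Let $S$ be the support of $w^\star$, with $s=|S|<k\le d$. We write

$$
n=d-s,\qquad m=k-s,\qquad \rho=m/n,\qquad r_t=\mathbb E\|\tilde w_t-w^\star\|^2 .
$$

Thus $n$ irrelevant weights share $m$ spare places, and $\rho\le k/d$.

**Feedback schemes.** The main lower bound covers the wider class

$$
\tilde w_t=M_t\odot w_t,\qquad w_T=w_0-\sum_{t<T}\gamma_{T,t}\,g_t , \tag{2}
$$

where the $\gamma_{T,t}$ are deterministic real numbers and the masks $M_t\in\{0,1\}^d$ depend on the past. We require three conditions:

1. From some fixed time on, $M_t$ has at most $k$ ones.
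2. We have $\tilde w_T=H_k(w_T)$ for all $T$ in some infinite deterministic set.
3. There is a $t_0$ with $\liminf_{T\to\infty}|\gamma_{T,t_0}|>0$.

DPF satisfies these conditions unless all its learning rates vanish. It still does with momentum, periodic mask updates or a finite sparsity warm-up.

**The isotropic problem.** This is the case $f(w)=\frac\mu2\|w-w^\star\|^2$ and $\Sigma=\sigma^2I$. The expected excess loss is $\mu r_t/2$. Dense SGD with steps $1/(\mu(t+1))$ satisfies

$$
\mathbb E\|w_T-w^\star\|^2=\frac{\sigma^2d}{\mu^2T},\qquad
\mathbb E\|H_k(w_T)-w^\star\|^2\le\frac{32\,\sigma^2k\log(2d/k)}{\mu^2T}. \tag{3}
$$

**The constant.** Dawson's integral $D(y)=e^{-y^2}\int_0^ye^{v^2}dv$ satisfies $D'=1-2yD$. It vanishes at zero and at infinity, and $D''=-2D<0$ at every positive critical point. It therefore increases up to a unique point $y_\star=0.9241\ldots$ and decreases afterwards. We set $C_\star=y_\star^2/2=0.4270\ldots$.

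## 4 Convergence Analysis

All proofs are in the appendix.

**A lower bound for every learning rate.** The first result needs no convexity.

**Theorem 4.1.** *Let $f$ be $L$-smooth with $\nabla f(w^\star)=0$, and twice differentiable at $w^\star$ with invertible Hessian $A$. Put $\sigma_i^2=(A^{-1}\Sigma A^{-1})_{ii}$. In the setting of Section 3, every feedback scheme satisfies*

$$
\limsup_{T\to\infty}\,T\,r_T\;\ge\;\frac{C_\star}{k-s}\Big(\sum_{i\notin S}\sigma_i\Big)^2 .
$$

The bound holds for each individual loss. The $\sigma_i^2$ are the Polyak–Juditsky variances, whose sum is the benchmark for dense training. Feedback pays at least a multiple of the *squared sum of the standard deviations* of the irrelevant weights.

On the isotropic problem with $k\le d/2$, the bound is at least $C_\star d/k$ times the constant of dense SGD. At 99% sparsity this factor exceeds 42. With a single spare place, the bound is quadratic in $d-s$.

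The proof rests on a scalar inequality.

**Lemma 4.2.** *Let $Z_{t+1}=Z_t-\gamma_t(a_t+\zeta_t)$ for $t_1\le t<T$, with real constants $\gamma_t$. Suppose that $Z_{t_1}$ and the $a_t$ are integrable, that $\mathbb E|Z_{t_1}|>0$, and that $\zeta_t$ is standard normal and independent of $(Z_t,a_t)$. Then*

$$
\sum_{t=t_1}^{T-1}(\mathbb E|a_t|)^2\;\ge\;y_\star^2\Big(\log\frac{\mathbb E|Z_{t_1}|}{\mathbb E|Z_T|}-2\Big).
$$

The learning rates do not appear in the conclusion. The left side involves first moments, which is how sparsity enters: a control that is nonzero with probability $\rho$ has $(\mathbb E|a_t|)^2\le\rho\,\mathbb Ea_t^2$.

**Exact rates on the isotropic problem.** For steps proportional to $1/t$, the behavior changes at an explicit value of the coefficient.

**Theorem 4.3.** *Run DPF on the isotropic problem with $\rho\le1/2$ and $\gamma_t=c/(\mu(t+2))$, where $c>0$.*

*(a) If $2c\rho<1$, then $r_T=\Theta(T^{-2c\rho})$. The implied constants may depend on everything except $T$.*

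*(b) If $2c\rho>1$, then $Tr_T$ converges, and $\frac{\mu\sqrt T}{\sqrt2\,c\sigma}(w_T-w^\star)$ converges in law to the density*

$$
\pi(y)\propto\exp\big(\|y\|^2-2c\|y_S\|^2-2c\|H_m(y_{S^c})\|^2\big).
$$

*(c) If $c=(1+2\sqrt\rho)/(2\rho)$, then*

$$
\lim_{T\to\infty}Tr_T\le\frac{\sigma^2n^2}{\mu^2m}\Big(C_\star(1+2\sqrt\rho)^2\rho^{-\sqrt\rho}+\frac{2s}n\Big).
$$

The bound (1) is proved for $c=4$. By (a), the true rate for this choice is $T^{-8\rho}$ whenever $\rho<1/8$. The same holds for the random iterate in (1), which is drawn with probability proportional to $t+1$. At 99% sparsity the decay is no faster than $T^{-0.08}$. So the second term of (1) dominates even for a sparse minimizer and condition number one.

Part (c) and Theorem 4.1 together identify the best that tuning can achieve.

**Corollary 4.4.** *For DPF on the isotropic problem,*

$$
\inf_{(\gamma_t)\not\equiv0}\ \limsup_{T\to\infty}\,T\,r_T=(C_\star+o(1))\,\frac{\sigma^2d^2}{\mu^2(k-s)},
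$$

*where $o(1)\to0$ as $k/d\to0$, uniformly in $s<k$, $w^\star$ and $w_0$.*

By (3), optimally tuned DPF loses a factor $\Omega\big((d/k)^2/\log(d/k)\big)$ to one-shot pruning in this regime.

**Finite horizons.** The results above fix the learning-rate sequence before letting $T$ grow. From a dense initialization, the obstruction is also present at finite $T$.

**Theorem 4.5.** *Run DPF on the isotropic problem, and suppose that $|w_{0,i}|\ge\lambda_0>0$ for at least half of the indices $i\notin S$. For every $T\ge1$ and all deterministic learning rates, which may depend on $T$,*

$$
\min_{t\le T}r_t\;\ge\;\frac m6\min\Big\{\lambda_0^2,\ \frac{\sigma^2n^2}{96\,\mu^2k^2T}\Big\}.
$$

For $k\ge2s$, the second branch again has order $\sigma^2d^2/(\mu^2kT)$.

## 5 Discussion

**Where the cost comes from.** A spare place in the mask ties the pruned model to the dense one. The pruned model can be accurate only if all hidden weights are small, so every noise increment stored in them must eventually be cancelled. The cancelling signal is the gradient at the pruned model, which is nonzero only when that model is wrong. Lemma 4.2 measures how much error this requires.

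**Scope.** We analyzed the update for which (1) was proved, and the variants in (2). Weight decay applied to the dense model, resetting pruned weights and adaptive methods such as Adam are not covered. Neither is the case $k=s$. We proved sharpness of $C_\star$ only for the isotropic problem, with $T\to\infty$ followed by $k/d\to0$. The results do not contradict (1), and they make no claim about the neural network experiments of Lin et al.

## A Missing Proofs

Write $u_t=w_t-w^\star$ and $e_t=\tilde w_t-w^\star$. Let $j_t$ be the number of coordinates of $S$ that are masked out at time $t$. Put $w_{\min}=\min_{i\in S}|w_i^\star|$, with $w_{\min}=\infty$ if $S$ is empty.

We begin with the general lower bound.

### Proof of Lemma 4.2

Let $\varphi$ be the even function with $\varphi(0)=0$ and

$$
\varphi'(y)=2y_\star D(\min\{y,y_\star\})\qquad(y\ge0).
$$

Since $D'(y_\star)=0$ and $2y_\star D(y_\star)=1$, the function $\varphi$ is $C^2$ with bounded second derivative. It satisfies

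$$
|\varphi'|\le1,\qquad |y|-y_\star\le\varphi(y)\le|y|,\qquad
\tfrac12\varphi''(y)+y\varphi'(y)=\max\{y_\star,|y|\}. \tag{4}
$$

For a random variable with $0<\mathbb E|Z|<\infty$, define

$$
\Lambda(Z)=\min_{\ell>0}\Big\{\frac{y_\star}2\log\ell+\mathbb E\varphi(Z/\ell)\Big\}.
$$

By (4), the minimum is attained. Moreover, the minimizers stay in a compact subset of $(0,\infty)$ when $\mathbb E|Z|$ does. Comparing $\varphi$ with $|\cdot|$ gives an absolute constant $c_0$ such that

$$
c_0-y_\star\le\Lambda(Z)-\frac{y_\star}2\log\mathbb E|Z|\le c_0. \tag{5}
$$

At a minimizer $\ell$, the first-order condition reads $\mathbb E[(Z/\ell)\varphi'(Z/\ell)]=y_\star/2$. The identity in (4) then gives

$$
\tfrac12\,\mathbb E\varphi''(Z/\ell)\ge y_\star/2. \tag{6}
$$

Interpolate one step by

$$
Z(\theta)=Z_t-\gamma_t(\theta a_t+\sqrt\theta\,\zeta_t),\qquad 0\le\theta\le1 .
$$

By induction on $t$, the continuous function $\theta\mapsto\mathbb E|Z(\theta)|$ is positive. For fixed $\ell$, Gaussian integration by parts gives

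$$
\partial_\theta\,\mathbb E\varphi\Big(\frac{Z(\theta)}\ell\Big)
=-\frac{\gamma_t}\ell\,\mathbb E\Big[a_t\varphi'\Big(\frac{Z(\theta)}\ell\Big)\Big]
+\frac{\gamma_t^2}{2\ell^2}\,\mathbb E\varphi''\Big(\frac{Z(\theta)}\ell\Big).
$$

This is bounded for $\ell$ in a compact set, so $\Lambda(Z(\theta))$ is Lipschitz in $\theta$. Wherever it is differentiable, its derivative equals the displayed expression at a minimizing $\ell$. By (4) and (6), that expression is at least

$$
-\frac{|\gamma_t|}\ell\,\mathbb E|a_t|+\frac{y_\star}2\frac{\gamma_t^2}{\ell^2}
\;\ge\;-\frac{(\mathbb E|a_t|)^2}{2y_\star}.
$$

Integrating over $\theta$ and summing over $t$ gives

$$
\sum_t(\mathbb E|a_t|)^2\ge2y_\star\big(\Lambda(Z_{t_1})-\Lambda(Z_T)\big).
$$

Now apply (5). ∎

### Proof of Theorem 4.1

Put $\Gamma=\sum_{i\notin S}\sigma_i$. Suppose that $r_t\le K/t$ for all large $t$. We must show that $K\ge C_\star\Gamma^2/m$. All iterates have finite moments, because $\nabla f$ grows at most linearly.

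*The control is small in $\ell_1$.* For large $t$, the vector $e_t$ has at most $m+j_t$ nonzero entries outside $S$. Each masked coordinate of $S$ contributes at least $w_{\min}^2$ to $\|e_t\|^2$, so $\mathbb Ej_t\to0$. By Cauchy–Schwarz,

$$
\big(\mathbb E\|(e_t)_{S^c}\|_1\big)^2\le(m+\mathbb Ej_t)\,r_t .
$$

Let $v_t=A^{-1}\nabla f(\tilde w_t)$. By smoothness and differentiability of $\nabla f$ at $w^\star$, for every $\varepsilon>0$ there is a $C_\varepsilon$ with

$$
\|v_t-e_t\|\le\varepsilon\|e_t\|+C_\varepsilon\|e_t\|^2 .
$$

Hence $\mathbb E\|v_t-e_t\|_1=o(t^{-1/2})$, and

$$
\big(\mathbb E\|(v_t)_{S^c}\|_1\big)^2\le\frac{mK+o(1)}t. \tag{7}
$$

*The dense model is accurate.* Let $T$ be a time with $\tilde w_T=H_k(w_T)$. Since $k>s$, some retained coordinate lies outside $S$. Every pruned weight therefore has magnitude at most $\|e_T\|$. Thus $\|u_T\|\le(1+\sqrt d)\|e_T\|$, and $\mathbb E\|u_T\|=O(T^{-1/2})$ along these times.

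*Reduction to one coordinate.* Fix such a $T$. Independently of the run, draw $I\notin S$ with $\mathbb P(I=i)=\sigma_i/\Gamma$. Define

$$
Z_t=\frac1{\sigma_I}\Big[A^{-1}\Big(u_0-\sum_{l<t}\gamma_{T,l}\,g_l\Big)\Big]_I,\qquad
a_t=\frac{v_{t,I}}{\sigma_I},\qquad
\zeta_t=\frac{(A^{-1}\xi_t)_I}{\sigma_I}.
$$

Then $Z_{t+1}=Z_t-\gamma_{T,t}(a_t+\zeta_t)$, and $\zeta_t$ is standard normal conditionally on $I$ and the past. Moreover,

$$
\mathbb E|a_t|=\frac{\mathbb E\|(v_t)_{S^c}\|_1}\Gamma,\qquad
\mathbb E|Z_T|=O(T^{-1/2}),\qquad
\mathbb E|Z_{t_0+1}|\ge\sqrt{2/\pi}\,|\gamma_{T,t_0}|.
$$

The last quantity is bounded away from zero for large $T$. Lemma 4.2 with $t_1=t_0+1$, combined with (7), gives

$$
\frac{mK+o(1)}{\Gamma^2}\log T\;\ge\;\frac{y_\star^2}2\log T-O(1).
$$

Let $T\to\infty$ along the admissible times. ∎

### Estimates for the isotropic problem

From now on we rescale $w$ by $\mu/\sigma$ and $\gamma_t$ by $\mu$, so that $\mu=\sigma=1$. The iteration becomes

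$$
u_{t+1}=u_t-\gamma_t(e_t+\xi_t).
$$

Define $\bar H(y)=(y_S,H_m(y_{S^c}))$.

**Lemma A.1.** *Let $u=w-w^\star$ and $e=H_k(w)-w^\star$.*

1. *We have $\rho\|w_{S^c}\|^2\le\|e\|^2\le4\|u\|^2$.*
2. *If $\|u\|<w_{\min}/2$, then all of $S$ is retained and $e=\bar H(u)$.*
3. *If $\rho\le1/2$, then $\langle u,e\rangle\ge\rho\|u\|^2$.*

*Proof.* The $m$ largest entries outside $S$ are always retained, which gives the first inequality. The second follows from $\|H_k(w)-w\|\le\|w^\star-w\|$.

If $\|u\|<w_{\min}/2$, every entry in $S$ exceeds every entry outside $S$ in magnitude. This proves part 2.

For part 3, let $\tau$ be the smallest retained magnitude, and suppose that $j$ coordinates of $S$ are pruned. There are three kinds of coordinates.

- On retained coordinates, $e_i=u_i$. Of these, $m+j$ lie outside $S$ and have $|u_i|\ge\tau$.
- On the $j$ pruned coordinates of $S$, we have $u_ie_i=u_i^2-u_iw_i\ge(u_i^2-\tau^2)/2$.
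- On the remaining $n-m-j$ coordinates, $e_i=0$ and $|u_i|\le\tau$.

Therefore

$$
\langle u,e\rangle-\rho\|u\|^2\ge\Big[(1-\rho)(m+j)-\frac j2-\rho(n-m-j)\Big]\tau^2=\frac{j\tau^2}2\ge0. \qquad∎
$$

**Lemma A.2.** *In the setting of Theorem 4.3, suppose that $2c\rho\ne1$, and put $\theta=\min\{1,2c\rho\}$. Then $\mathbb E\|u_t\|^{2p}=O(t^{-p\theta})$ for every integer $p\ge0$.*

*Proof.* Lemma A.1 gives $\|u_t-\gamma_te_t\|^2\le(1-2\rho\gamma_t+4\gamma_t^2)\|u_t\|^2$. For $p\ge1$ and fixed $x$, Taylor expansion gives

$$
\mathbb E\|x-\gamma\xi\|^{2p}\le\|x\|^{2p}+C\big(\gamma^2\|x\|^{2p-2}+\gamma^{2p}\big).
$$

We use induction on $p$. The claim for $p-1$ yields

$$
\mathbb E\|u_{t+1}\|^{2p}\le\Big(1-\frac\alpha t+O(t^{-2})\Big)\mathbb E\|u_t\|^{2p}+O(t^{-1-\beta}),
$$

with $\alpha=2pc\rho$ and $\beta=1+(p-1)\theta$. Here $\alpha\ne\beta$, so unrolling the recursion gives $O(t^{-\min\{\alpha,\beta\}})$. Finally, $\min\{\alpha,\beta\}=p\theta$. ∎

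### Proof of Theorem 4.3(a)

The upper bound follows from Lemmas A.1 and A.2.

For the lower bound, let $P_t=\prod_{i\notin S}|w_{t,i}|$. Then $\mathbb EP_t>0$ for $t\ge1$. Once $\gamma_t<1$, independence of the noise coordinates and Jensen's inequality give

$$
\mathbb E[P_{t+1}\mid w_t]\ge(1-\gamma_t)^{m+j_t}P_t .
$$

Since $m+j_t\le k$, we obtain the crude bound $\mathbb EP_t=\Omega(t^{-ck})$.

If $j_t\ge1$, then $\|u_t\|\ge w_{\min}/2$. Since $P_t\le\|u_t\|^n$, Lemma A.2 shows that $\mathbb E[P_t\mathbf 1_{j_t\ge1}]=O(t^{-N})$ for every $N$. Take $N=ck+2$ and unroll

$$
\mathbb EP_{t+1}\ge(1-\gamma_t)^m\,\mathbb EP_t-O(t^{-N})
$$

from a time $t_1$. This gives

$$
\mathbb EP_T\ge\Big(\mathbb EP_{t_1}-O(t_1^{1-N})\Big)\prod_{t=t_1}^{T-1}(1-\gamma_t)^m .
$$

By the crude bound, the first factor is positive for a sufficiently large fixed $t_1$. Hence $\mathbb EP_T=\Omega(T^{-cm})$.

Put $X=T^{c\rho}\|(w_T)_{S^c}\|$. We have shown that $\mathbb EX^n=\Omega(1)$, and Lemma A.2 bounds every moment of $X$. The inequality $(\mathbb EX^n)^2\le\mathbb EX^2\,\mathbb EX^{2n-2}$ now gives $\mathbb EX^2=\Omega(1)$. Part 1 of Lemma A.1 finishes the proof. ∎

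### Proof of Theorem 4.3(b)

We use the following special case of the ergodic theorem of Xie and Zhang (2020).

> Let $b$ be Borel, with $\|b(y)\|\le C(1+\|y\|)$ and $\langle y,b(y)\rangle\le C-\|y\|^2/C$. Then $dU=b(U)\,dv+dB$ has a unique global strong solution and a unique invariant law. Started from $y$, its law at time $v$ is within $C'(1+\|y\|^2)e^{-v/C'}$ of the invariant law in total variation, for some constant $C'$.

*The diffusion.* Take $b(y)=y-2c\bar H(y)$. The hypotheses hold because

$$
\langle y,b(y)\rangle\le-(2c\rho-1)\|y\|^2 .
$$

This inequality also keeps the second moments of $U$ bounded.

The function $\frac12\|\bar H(y)\|^2$ is the maximum of $\frac12\|y_{S\cup J}\|^2$ over the $m$-element sets $J\subset S^c$. It is therefore convex, with subgradient $\bar H(y)$. By monotonicity of subgradients,

$$
\langle b(y)-b(y'),y-y'\rangle\le\|y-y'\|^2. \tag{8}
$$

Almost everywhere $b=-\nabla V$, where $V(y)=c\|\bar H(y)\|^2-\frac12\|y\|^2$, and $\pi\propto e^{-2V}$. To check that $\pi$ is invariant, mollify $V$ at scale $\varepsilon\le1$. The smooth Langevin diffusion with drift $b_\varepsilon=-\nabla V_\varepsilon$ preserves $\pi_\varepsilon\propto e^{-2V_\varepsilon}$, and $\pi_\varepsilon\to\pi$ in total variation. From (8),

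$$
\langle b(y)-b_\varepsilon(y'),y-y'\rangle\le\|y-y'\|^2+C\varepsilon(1+\|y\|+\|y'\|).
$$

By Gronwall's inequality, the smooth diffusions converge to $U$ in mean square at each fixed time, when they share its starting point and Brownian motion. So $U$ preserves $\pi$.

*Comparison with DPF.* Put

$$
Y_t=\frac{\sqrt t\,u_t}{\sqrt2\,c},\qquad h_t=\frac{(t+1)\gamma_t^2}{2c^2}\sim\frac1{2t}.
$$

By Lemmas A.1 and A.2, the fourth moments of $Y_t$ are bounded and $\mathbb E\|e_t-\bar H(u_t)\|^2=O(t^{-2})$. Substituting into the iteration gives

$$
Y_{t+1}=Y_t+h_t\big(b(Y_t)+\eta_t\big)-\sqrt{h_t}\,\xi_t ,
$$

where $\eta_t$ is a function of $w_t$ and $\mathbb E\|\eta_t\|^2\to0$.

Let $v_t=\sum_{1\le l<t}h_l$, which tends to infinity. Realize $-\sqrt{h_t}\,\xi_t$ as the increment of a Brownian motion $B$ over $[v_t,v_{t+1}]$. On that interval set

$$
Y(v)=Y_t+(v-v_t)\big(b(Y_t)+\eta_t\big)+B(v)-B(v_t).
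$$

Fix $W>0$. Run $U$ on $[v_T-W,v_T]$, starting from $Y(v_T-W)$ and driven by the same $B$. The difference $\Delta=Y-U$ is absolutely continuous. By (8),

$$
\frac12\frac d{dv}\|\Delta\|^2\le\|Y_t-U\|^2+\|Y(v)-Y_t\|\,\|b(Y_t)-b(U)\|+\|\Delta\|\,\|\eta_t\|.
$$

Since $\mathbb E\|Y(v)-Y_t\|^2=O(h_t)$, we get

$$
\frac d{dv}\mathbb E\|\Delta\|^2\le5\,\mathbb E\|\Delta\|^2+o(1),
$$

uniformly on the window as $T\to\infty$. Hence $\mathbb E\|Y_T-U(v_T)\|^2\to0$.

The law of $U(v_T)$ is within $O(e^{-W/C'})$ of $\pi$, uniformly in $T$. Letting $W\to\infty$ shows that $Y_T$ converges in law to $\pi$. The function $\|\bar H(\cdot)\|^2$ is continuous and the fourth moments are bounded, so

$$
\lim_{T\to\infty}Tr_T=2c^2\,\mathbb E_\pi\|\bar H(y)\|^2=\frac{c^2s}{2c-1}+2c^2\,\mathbb E_\pi\|H_m(y_{S^c})\|^2. \tag{9}
$$

∎

### Proof of Theorem 4.3(c)

Let $y\in\mathbb R^n$ have the law of the coordinates outside $S$ under $\pi$. Put $R=\|H_m(y)\|/\sqrt m$. The density of $y$ is proportional to $e^{-Q}$, where

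$$
Q=2cmR^2-\|y\|^2 .
$$

The functions $R$ and $Q$ are positive away from zero and homogeneous of degrees one and two. Integration along rays therefore gives, for every real $p\ge0$,

$$
\mathbb E[R^pQ]=\frac{n+p}2\,\mathbb ER^p. \tag{10}
$$

Condition on the positions and values of the $m$ largest entries, and let $\tau\le R$ be the smallest of their magnitudes. The other $n-m$ entries are then independent, with density proportional to $e^{x^2}$ on $[-\tau,\tau]$. Integration by parts shows that each has second moment

$$
\frac{\tau}{2D(\tau)}-\frac12 .
$$

This truncated second moment increases with $\tau$. For $\tau\ge y_\star$ it is at most $\tau^2-\frac12$, because $2\tau D(\tau)\ge1$ there. In all cases it is therefore at most $\max\{R,y_\star\}^2-\frac12$.

Insert this bound into (10), and use $R^p\max\{R,y_\star\}^2\le R^{p+2}+y_\star^{p+2}$. We obtain

$$
(2cm-n)\,\mathbb ER^{p+2}\le\frac{m+p}2\,\mathbb ER^p+n\,y_\star^{p+2}. \tag{11}
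$$

Our choice of $c$ gives $2cm-n=2n\sqrt\rho$. Take $p=\rho^{-1/2}-1$, so that $m+p\le m(1+p)=n\sqrt\rho$. Let $N=(\mathbb ER^{p+2})^{1/(p+2)}$.

If $N\ge y_\star$, then $\mathbb ER^p\le N^p\le2N^{p+2}$, and (11) yields $\sqrt\rho\,N^{p+2}\le y_\star^{p+2}$. This last inequality is also true if $N<y_\star$. Hence

$$
\mathbb ER^2\le N^2\le y_\star^2\rho^{-1/(p+2)}\le y_\star^2\rho^{-\sqrt\rho}.
$$

Finally, $2c^2m=(1+2\sqrt\rho)^2n^2/(2m)$ and $c^2/(2c-1)\le c\le2n/m$. Substituting into (9) proves the claim. ∎

### Proof of Theorem 4.5

Define

$$
\lambda^2=\min\Big\{\lambda_0^2,\frac{n^2}{96k^2T}\Big\},\qquad
\psi(y)=e^{-y^2/(2\lambda^2)},\qquad
q_t=\frac1n\sum_{i\notin S}\mathbb E\big[1-\psi(w_{t,i})\big].
$$

Put $\bar q_t=\min\{q_t,1/6\}$. The assumption on $w_0$ gives $q_0\ge(1-e^{-1/2})/2>1/6$.

We split a step into contraction and noise. Both parts use the inequality $z^\alpha\le1-\alpha(1-z)$ for $z\in(0,1]$ and $\alpha\in[0,1]$.

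*Contraction.* At most $k$ coordinates outside $S$ are multiplied by $1-\gamma_t$. For $\gamma\le1$,

$$
\psi((1-\gamma)y)-\psi(y)=\psi(y)^{(1-\gamma)^2}-\psi(y)\le2\gamma .
$$

For $\gamma>1$ this bound is trivial. Let $q'\in[0,1/6]$ be the value of $\bar q$ after the contraction. Then $q'\ge\bar q_t-2\gamma_tk/n$.

*Noise.* Let $\beta=(1+\gamma_t^2/\lambda^2)^{-1/2}$. For standard normal $\zeta$,

$$
\mathbb E\psi(y-\gamma_t\zeta)=\beta\,\psi(y)^{\beta^2}\le\beta-\beta^3(1-\psi(y)).
$$

Since $1-\beta^3\le3(1-\beta)$, it follows that

$$
q_{t+1}\ge1-\beta+\beta^3q'\ge q'+\frac{1-\beta}2 .
$$

If $\gamma_t\ge\lambda$, then $q_{t+1}\ge1-2^{-1/2}>1/6$. Otherwise $1-\beta\ge\gamma_t^2/(4\lambda^2)$, and

$$
q_{t+1}\ge\bar q_t-\frac{2\gamma_tk}n+\frac{\gamma_t^2}{8\lambda^2}\ge\bar q_t-\frac{8\lambda^2k^2}{n^2}.
$$

In both cases $\bar q_{t+1}\ge\bar q_t-1/(12T)$. Thus $q_t\ge1/12$ for all $t\le T$.

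Since $1-\psi(y)\le y^2/(2\lambda^2)$, we get $\mathbb E\|(w_t)_{S^c}\|^2\ge n\lambda^2/6$. Part 1 of Lemma A.1 gives $r_t\ge m\lambda^2/6$. ∎

### Proof of the baseline (3)

Dense SGD with steps $1/(t+1)$ has $u_T=-T^{-1}\sum_{t<T}\xi_t\sim N(0,I/T)$, which gives the first claim.

Let $J$ be the union of $S$ and the retained set, so that $|J|\le2k$. The vector $H_k(w_T)$ is a best $k$-sparse approximation of $(w_T)_J$. Hence

$$
\|H_k(w_T)-w^\star\|^2\le4\|(u_T)_J\|^2\le8\|H_k(u_T)\|^2 .
$$

For $\xi\sim N(0,I)$, Jensen's inequality gives

$$
\exp\Big(\frac{\mathbb E\|H_k(\xi)\|^2}{4k}\Big)\le\frac1k\sum_{i=1}^d\mathbb Ee^{\xi_i^2/4}=\frac{\sqrt2\,d}k .
$$

Combining the two displays proves the second claim. ∎
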